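# 2-Lattice Polyhedra: Essential Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional matroid matching polytope of $m$ lines in a vector space has one constraint for every subspace, and restricting the matroid to finitely many vectors can weaken it. We ask which vectors are needed. We show that, in any matroid of finite rank, the largest flat tight on a face of this polytope is the intersection of the spans of the supports of the extreme points of that face. Consequently, every facet other than a non-negativity constraint comes from an intersection of spans of lines. A restriction that spans each line leaves the polytope unchanged exactly when it retains certain points, which we call essential. There are at most $m\binom{m-1}{\lfloor (m-1)/2\rfloor}$ of these, and rational lines attain this bound for every $m\ge 5$. For each fixed quasi-polynomial bound, we construct rational instances in which every ground set within that bound has weighted integrality gap $\Omega(\log m/\log\log m)$. Finally, while two rounds of sums and intersections generate all the constraints for lines, subspaces of $\mathbb Q^n$ of dimension at most three can require $\Omega(n/\log n)$ rounds.

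## 1 Introduction

Matching 2-lattice polyhedra, also called fractional matroid matching polytopes, were introduced by Vande Vate [16] as relaxations of the matroid matching problem. Chang, Llewellyn and Vande Vate [3] observed that an instance given by a matrix has more than one such relaxation. The *matroid formulation* uses the flats of the matroid on the columns. The *linear formulation* uses all subspaces, and so takes the whole vector space as its ground set. The second can be strictly stronger, and this is what led them to admit infinite ground sets.

The difference is now known to be large. Lee, Sviridenko and Vondrák [10] showed that the matroid formulation has unbounded integrality gap, even for linear matroids. Hirai [9] recently showed that the linear formulation has gap at most $3/2$ for all non-negative weights, and he traced the contrast to the choice of ground set. Between the two lie the formulations obtained by adding some vectors to the columns. This paper asks which vectors must be added, and how many.

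The same polyhedra arise in analysis. Franks, Soma and Goemans [6] noted that the Brascamp–Lieb polytope of maps of rank two is a face of a linear 2-lattice polyhedron. Finitely many subspaces must suffice to describe such a polytope, but it is not evident which ones. Barthe [1] settled the case of rank one. Valdimarsson [15] described the extreme points for ranks one and two, and showed that for all ranks it is enough to test the lattice generated by the kernels. That lattice may be infinite, and he and Christ et al. [5] gave procedures that search for a sufficient finite list. Oki and Soma [12] point to the infinite constraint system as an obstacle to direct separation in rank two. The weighted algorithm of Gijswijt and Pap [7], built on the cardinality algorithm of [4], finds the flats needed for one objective. It may take many rounds, each using the flats of the preceding round.

The closest result to ours is the characterization of the dominant cover in [3, Theorem 5.8 and Corollary 5.11]. It says that the largest flat tight for all maximum cardinality vectors is the intersection of the closures of the extreme ones. We prove that every face has this property. It follows that the polyhedron is defined by intersections of spans of lines. For Brascamp–Lieb data of rank at most two, this means that one need only test sums of intersections of kernels. The list is explicit, but it can be exponentially long, and we do not obtain a new polynomial algorithm from it.

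This answers our question. Call a point *essential* if it is the intersection of a line with the span of the support of an extreme vector. A ground set gives the full polyhedron if and only if it meets every essential point. We determine the largest possible number of essential points for $m\ge5$ lines.

One might hope that far fewer points would secure a constant gap. We show that, for suitable rational lines, not even quasi-polynomially many do. This strengthens the unboundedness result of [10] from one ground set to all ground sets of that size. We do not have a matching upper bound for this approximate question.

Sections 2 and 3 give definitions and preliminaries. Section 4 proves the theorem on faces, and Section 5 characterizes and counts the essential points. Section 6 treats small ground sets. Section 7 shows that no bounded number of rounds of sums and intersections suffices for subspaces of dimension three.

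## 2 Matching 2-Lattice Polyhedra

Let $\mathbf M$ be a loopless matroid of finite rank on a possibly infinite set $\mathcal E$, with rank function $\beta$, closure operator $\sigma$ and lattice of flats $\Gamma$. Flats of rank one are *points* and flats of rank two are *lines*. Let $L$ be a finite family of points and lines, and put $\alpha_\ell(S)=\beta(\ell\wedge S)$ for $\ell\in L$ and $S\in\Gamma$. Each $\alpha_\ell$ is non-decreasing and supermodular on $\Gamma$ [7, 16]. Writing $\alpha(S)x=\sum_\ell\alpha_\ell(S)x(\ell)$, the *matching 2-lattice polyhedron* is

$$P=\{x\in\mathbb R_+^L:\ \alpha(S)x\le\beta(S)\text{ for each }S\in\Gamma\}.$$

There are only finitely many distinct inequalities. The polytope $P$ lies in the unit cube and contains the origin and the unit vectors $\chi_\ell$, so it is full-dimensional. Its integer vectors are the incidence vectors of *matchings*, the subfamilies whose join has rank equal to the sum of their ranks.

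We write $|x|=\sum_\ell x(\ell)$. The *span* of $x$, denoted $sp(x)$, is the join of the members of $supp(x)$.

In the *linear* case, $\mathcal E$ consists of the non-zero vectors of a finite-dimensional vector space $V$, and we identify flats with subspaces.

### 2.1 Ground Sets

Suppose that all members of $L$ are lines. A *ground set* is a set $E\subseteq\mathcal E$ such that $E\cap\ell$ spans $\ell$ for each $\ell\in L$. Put $\alpha^E_\ell(S)=\beta(\ell\cap S\cap E)$ and

$$P_E=\{x\in\mathbb R_+^L:\ \alpha^E(S)x\le\beta(S)\text{ for each }S\in\Gamma\}.$$

Replacing $S$ by $\sigma(S\cap E)$ preserves the left side and does not increase the right side. Thus $P_E$ is the matching 2-lattice polyhedron of the restriction of $\mathbf M$ to $E$. It contains $P$ and has the same integer vectors. In the linear case $P$ is the linear formulation, and $P_E$ is the matroid formulation for the matrix with column set $E$.

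The first example shows that spans of lines do not define $P$.

**Example 1** In $\mathbb Q^5$ let $\ell_1=\langle e_1,e_3\rangle$, $\ell_2=\langle e_2,e_4\rangle$ and $\ell_3=\langle e_1+e_2,e_5\rangle$. The spans of lines give the constraints

$$2x_i\le2,\qquad 2x_i+2x_j+x_k\le4,\qquad 2|x|\le5,$$

where $i,j,k$ are distinct. The vector $(\frac45,\frac45,\frac45)$ satisfies them all. It violates the constraint $|x|\le2$ of the subspace $\langle e_1,e_2\rangle$, which is the intersection of the three spans $\ell_i+\ell_j$.

The second shows that cardinality problems, even on all subfamilies of $L$, do not reveal which points are needed.

**Example 2** In $\mathbb Q^4$ let $\ell_1=\langle e_1,e_2\rangle$, $\ell_2=\langle e_2,e_3\rangle$, $\ell_3=\langle e_1,e_3\rangle$ and $\ell_4=\langle e_4,e_1+e_2+e_3+e_4\rangle$. Let $E$ consist of the five vectors displayed. The constraints $x_i+x_j\le1$ for $1\le i<j\le3$, $x_4\le1$ and $|x|\le2$ hold on $P_E$. They show that every objective with coefficients in $\{0,1\}$ has the same maximum over $P_E$ as over $P$. Yet $(\frac12,\frac12,\frac12,\frac12)$ lies in $P_E$ and violates the constraint $2x_1+2x_2+2x_3+x_4\le3$ of $\langle e_1,e_2,e_3\rangle$. The missing point is $\langle e_1+e_2+e_3\rangle$.

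## 3 Preliminaries

A flat $S$ is *tight* at $x\in P$ if $\alpha(S)x=\beta(S)$, and $\Gamma(x)$ denotes the family of tight flats. The first three lemmas are standard (see [3, 7, 16]). We include proofs because we need points as well as lines in $L$.

**Lemma 3.1** *For $x\in P$, the family $\Gamma(x)$ is a sublattice of $\Gamma$, and $\alpha_\ell$ is modular on $\Gamma(x)$ for each $\ell\in supp(x)$.*

**Proof.** For tight $S$ and $S'$, feasibility, supermodularity and submodularity give

$$\beta(S)+\beta(S')\le\alpha(S\vee S')x+\alpha(S\wedge S')x\le\beta(S\vee S')+\beta(S\wedge S')\le\beta(S)+\beta(S').$$

Equality throughout gives both assertions. □

The largest tight flat is the *closure* $cl(x)$. Fix a maximal chain

$$\emptyset=S_0\subset S_1\subset\dots\subset S_k=cl(x) \tag{3.1}$$

in $\Gamma(x)$. The next lemma shows that each initial segment of the chain controls the tight flats below it.

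**Lemma 3.2** *Let $z\in\mathbb R^L$ vanish outside $supp(x)$, and suppose that $\alpha(S_i)z=0$ for $i\le h$. Then $\alpha(S)z=0$ for every tight flat $S\subseteq S_h$.*

**Proof.** The function $\varphi(S)=\alpha(S)z$ is modular on $\Gamma(x)$. For $1\le i\le h$, the tight flat $(S\wedge S_i)\vee S_{i-1}$ is $S_{i-1}$ or $S_i$, by maximality of the chain. So $\varphi$ vanishes on it and on $S_{i-1}$. Modularity, applied to $S\wedge S_i$ and $S_{i-1}$, gives $\varphi(S\wedge S_i)=\varphi(S\wedge S_{i-1})$. Hence $\varphi(S)=\varphi(\emptyset)=0$. □

The chain defines a graph on the nodes $1,\dots,k$, in which $\ell$ has

$$d_i(\ell)=\alpha_\ell(S_i)-\alpha_\ell(S_{i-1})$$

ends at node $i$. A member of $L$ has at most two ends in all. Call $\ell$ *fractional* if $0<x(\ell)<1$. A loop counts as a cycle of length one.

**Lemma 3.3** *If $x$ is an extreme point of $P$, then every fractional member has two ends, and the fractional members form node-disjoint odd cycles.*

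**Proof.** The columns $(d_i(\ell))_i$ with $\ell\in supp(x)$ are linearly independent. Indeed, a dependence $z$ would give $x\pm\epsilon z\in P$ for small $\epsilon>0$, by Lemma 3.2. So the fractional members meet at least as many nodes as there are fractional members.

Each sum $\sum_\ell d_i(\ell)x(\ell)=\beta(S_i)-\beta(S_{i-1})$ is an integer. Hence each of those nodes carries at least two fractional ends. Counting ends shows that each carries exactly two, and that each fractional member has two ends. The fractional members therefore form disjoint cycles. These are odd, since an even cycle has dependent columns. □

The last lemma compares closure and span.

**Lemma 3.4** *If $x\in P$ and $S$ is a flat not contained in $sp(x)$, then $\alpha(S)x\le\beta(S)-1$. In particular, $cl(x)\subseteq sp(x)$.*

**Proof.** We have $\alpha(S)x=\alpha(S\wedge sp(x))x\le\beta(S\wedge sp(x))\le\beta(S)-1$. □

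## 4 The Closure of a Face

Let $\Phi$ be a non-empty face of $P$, and let $\Phi_{ext}$ be its set of extreme points. The flats tight throughout $\Phi$ are those tight at any one point of its relative interior. We denote the largest by $cl(\Phi)$. Theorem 4.1 recovers this flat from the supports of the extreme points.

**Theorem 4.1** *For every non-empty face $\Phi$ of $P$,*

$$cl(\Phi)=\bigcap\,(sp(x):x\in\Phi_{ext}).$$

**Proof.** Put $T=cl(\Phi)$. By Lemma 3.4, $T$ lies in the intersection. Given an element $e\notin T$, we must find an extreme point of $\Phi$ whose span avoids $e$.

Adjoin the point $\sigma(e)$ to $L$ as a new member, with coordinate $t$, and let $P^+$ be the resulting polyhedron. If $(x,t)\in P^+$, then $x\in P$. Hence

$$\Phi^+=\{(x,t)\in P^+:x\in\Phi\}$$

is a face of $P^+$. At a point $x^\circ$ in the relative interior of $\Phi$, no flat containing $e$ is tight. So $(x^\circ,t)\in\Phi^+$ for small $t>0$.

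Choose an extreme point $(x,t)$ of $\Phi^+$ that maximizes $t$ and, subject to this, minimizes $|x|$. Then $t>0$. Since $e\notin T$, the flat $T$ is tight at $(x,t)$. Take a maximal chain (3.1) for $(x,t)$ with $S_h=T$. By Lemma 3.3, applied to $P^+$, the fractional members are lines of $L$ and form odd cycles.

We first show that every fractional line lies in $T$. Otherwise some odd cycle has a node greater than $h$. Cut this cycle at all its nodes greater than $h$. The pieces are walks whose end nodes exceed $h$ and whose interior nodes do not. One of them has an odd number of edges. Let $z$ take the values

$$-1,\ +1,\ -1,\ \dots,\ +1,\ -1$$

along that walk and vanish elsewhere. (On a walk with one edge, its only non-zero value is $-1$.) The contributions cancel at each node $i\le h$, so $\alpha(S_i)z=0$ for $i\le h$. By Lemma 3.2,

$$\alpha(S)z=0\quad\text{for every flat }S\subseteq T\text{ tight at }(x,t). \tag{4.1}$$

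A line with $z(\ell)=+1$ has both ends at interior nodes of the walk, so it lies in $T$. Now let $S$ be any flat tight at $(x,t)$. Then $\alpha_\ell(S)=\alpha_\ell(S\wedge T)$ when $z(\ell)=+1$, and $\alpha_\ell(S)\ge\alpha_\ell(S\wedge T)$ when $z(\ell)=-1$. Since $S\wedge T$ is tight, (4.1) gives

$$\alpha(S)z\le\alpha(S\wedge T)z=0.$$

Thus $(x+\epsilon z,t)\in P^+$ for small $\epsilon>0$.

The face $\Phi$ is obtained from $P$ by imposing equality in the constraints that are tight throughout $\Phi$. The non-negativity constraints among these remain tight at $x+\epsilon z$, because $z$ vanishes outside $supp(x)$. The others belong to flats contained in $T$. Such flats avoid $e$, so they are tight at $(x,t)$, and they remain tight by (4.1). Hence $(x+\epsilon z,t)\in\Phi^+$. But $|x+\epsilon z|=|x|-\epsilon$, contrary to the choice of $x$.

We have shown that $x(\ell)=1$ for each $\ell\in supp(x)$ not contained in $T$. Put $W=T\vee sp(x)$. By submodularity and the tightness of $T$,

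$$\begin{aligned}
\beta(W)&\le\beta(T)+\sum_{\ell\in supp(x)}\big(\beta(\ell)-\alpha_\ell(T)\big)\\
&=\alpha(T)x+\sum_{\ell\in L}\big(\beta(\ell)-\alpha_\ell(T)\big)x(\ell)\\
&=\alpha(W)x.
\end{aligned}$$

If $e\in W$, the constraint of $W$ in $P^+$ would read $\alpha(W)x+t\le\beta(W)$, which is impossible. So $e\notin sp(x)$.

Finally, $x$ is a convex combination of extreme points of $\Phi$ with supports in $supp(x)$. The span of any of them avoids $e$. □

Two known results are special cases. When $\Phi$ is a single extreme point, we obtain

$$cl(x)=sp(x)\quad\text{for every extreme point }x\text{ of }P, \tag{4.2}$$

a result of Chang, Llewellyn and Vande Vate recorded in [7, Theorem 3]. When $\Phi$ is the face of maximum cardinality vectors, we obtain the second equality of [3, Corollary 5.11]. Applying the theorem to facets gives an explicit description of $P$.

**Theorem 4.2** *Every facet $\Phi$ of $P$ that is not defined by a non-negativity constraint is defined by the constraint of the flat $\bigcap(sp(x):x\in\Phi_{ext})$. Hence $P$ is defined by non-negativity and the constraints of those flats that are intersections of joins of members of $L$.*

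**Proof.** The facet is defined by a flat $S$ with $\alpha(S)\ne0$. Since $S\subseteq cl(\Phi)$, we have $\alpha(cl(\Phi))\ne0$. The constraint of $cl(\Phi)$ is tight throughout $\Phi$, so it defines the same facet. Now apply Theorem 4.1. □

We next translate this for the Brascamp–Lieb inequality. Let $B_j:\mathbb R^n\to\mathbb R^{n_j}$ be surjective linear maps and let $p_j\ge0$. Bennett, Carbery, Christ and Tao [2] proved that there is a finite $C$ with

$$\int\prod_j(f_j\circ B_j)^{p_j}\le C\prod_j\Big(\int f_j\Big)^{p_j}$$

for all non-negative integrable $f_j$ if and only if $\sum_jp_jn_j=n$ and

$$\dim W\le\sum_jp_j\dim B_jW \tag{4.3}$$

for every subspace $W$ of $\mathbb R^n$.

**Corollary 4.3** *If each $n_j\in\{1,2\}$ and $\sum_jp_jn_j=n$, then (4.3) holds for all $W$ as soon as it holds for all sums of intersections of the kernels $\ker B_j$. The empty intersection is $\mathbb R^n$.*

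**Proof.** Put $\ell_j=(\ker B_j)^\perp$. Then $\dim B_jW=n_j-\dim(\ell_j\cap W^\perp)$, so (4.3) is the constraint of $W^\perp$ at the vector $p$. Orthogonal complementation exchanges sums and intersections. Apply Theorem 4.2. □

## 5 Essential Points

In this section and the next, $L$ consists of $m$ lines. A point is *essential* if it equals $\ell\wedge sp(x)$ for some $\ell\in L$ and some extreme point $x$ of $P$. Theorem 5.1 shows that these points are sufficient together and that each one is necessary.

**Theorem 5.1** *A ground set $E$ satisfies $P_E=P$ if and only if it meets every essential point.*

**Proof.** Suppose that $E$ meets every essential point. Let $T=\bigcap(sp(x):x\in\Phi_{ext})$ define a facet $\Phi$, as in Theorem 4.2. It suffices to show that $\alpha^E(T)=\alpha(T)$.

If $\alpha_\ell(T)$ is $0$ or $2$, then $\alpha^E_\ell(T)=\alpha_\ell(T)$, since $E\cap\ell$ spans $\ell$. If $\alpha_\ell(T)=1$, there is $x\in\Phi_{ext}$ with $\ell\not\subseteq sp(x)$. Then $\ell\wedge sp(x)$ is a proper subflat of $\ell$ containing the point $\ell\wedge T$, so the two are equal. This point is essential, and hence $\alpha^E_\ell(T)=1$.

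Conversely, suppose that $E$ misses the essential point $\ell\wedge sp(x)$, and put $x'=x+\frac12\chi_\ell$. By (4.2), $sp(x)$ is tight at $x$, so $x'\notin P$. We check that $x'\in P_E$. If $S\subseteq sp(x)$, then $\alpha^E_\ell(S)=0$ and

$$\alpha^E(S)x'\le\alpha(S)x\le\beta(S).$$

If $S\not\subseteq sp(x)$, then Lemma 3.4 gives

$$\alpha^E(S)x'\le\alpha(S)x+1\le\beta(S).\qquad\Box$$

Example 2 is the case $x=(\frac12,\frac12,\frac12,0)$ of the second half of the proof.

The theorem also gives a condition under which no extension of the matroid, representable or not, can improve the formulation. The condition always holds in the linear case.

**Corollary 5.2** *Suppose that $\beta(\ell\wedge S)+\beta(\ell\vee S)=2+\beta(S)$ for each $\ell\in L$ and each join $S$ of lines of $L$. Let $\mathbf M'$ be any loopless matroid of finite rank whose restriction to $\mathcal E$ is $\mathbf M$. Then the closures in $\mathbf M'$ of the lines of $L$ have matching 2-lattice polyhedron $P$.*

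**Proof.** An essential point of $\mathbf M'$ is the intersection of the closures in $\mathbf M'$ of some $\ell$ and some join $S$ of lines. Submodularity in $\mathbf M'$ gives $\beta(\ell\vee S)\le\beta(S)+1$. By hypothesis, $\ell\wedge S$ is then non-empty in $\mathbf M$. So $\mathcal E$ meets every essential point of $\mathbf M'$, and Theorem 5.1 applies. □

We now count the essential points.

**Theorem 5.3** *A family of $m$ lines has at most*

$$m\binom{m-1}{\lfloor(m-1)/2\rfloor}$$

*essential points. For every $m\ge5$, some family of $m$ lines in a rational vector space has exactly this many.*

**Proof.** Fix $\ell$. For each point $p$ of the form $\ell\wedge sp(x)$ with $x$ extreme, choose one such $x$ and put $X_p=supp(x)\subseteq L\setminus\{\ell\}$. If $X_p\subseteq X_q$, then $p\subseteq q$, and so $p=q$. The sets $X_p$ thus form an antichain, and Sperner's theorem [14] gives the bound.

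For the second assertion let $k=\lfloor(m-1)/2\rfloor\ge2$. Choose $m$ lines in $\mathbb Q^{2k+1}$ such that:

1. any $k$ of them span a hyperplane;
2. any $k+1$ of them span the whole space; and
3. if $X$ and $X'$ are distinct $k$-subsets of $L\setminus\{\ell\}$, then $\ell$ meets the intersection of their spans only in $0$.

Each instance of (1) or (2) holds on a non-empty Zariski-open set of choices. So does each instance of (3), since the two hyperplanes are distinct by (2) and meet in codimension two. All the conditions can therefore be met over $\mathbb Q$.

By (1), each $k$-subset $X$ is a matching, so its incidence vector is extreme in $P$. By (2), its span meets each $\ell\notin X$ in a point. For fixed $\ell$ these $\binom{m-1}{k}$ points are distinct by (3). Different lines share no point, because $k\ge2$. □

## 6 Small Ground Sets

We now work in the linear case over $\mathbb Q$. The *gap* of a ground set $E$ is the least $\gamma$ such that, for all weights $w\ge0$, the maximum of $wx$ over $P_E$ is at most $\gamma$ times the maximum weight of a matching. Hirai [9, Theorem 3.14] proved that $\frac23P$ lies in the convex hull of the matchings. By Theorem 5.1, a ground set meeting all the essential points therefore has gap at most $3/2$.

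Lemma 6.1 shows how missing points force a large gap.

**Lemma 6.1** *Let $F$ be a non-zero subspace of $V$. Let $X\subseteq L$ consist of lines that each meet $F$ in a point missed by $E$, and whose images in $V/F$ are linearly independent. Then $E$ has gap at least $|X|/(2\dim F)$.*

**Proof.** If $\ell\in X$ and $\alpha^E_\ell(S)>0$, then $S$ contains a vector of $\ell\setminus F$. Such vectors from different lines of $X$ are independent. Hence at most $\dim S$ lines of $X$ have $\alpha^E_\ell(S)>0$, and the vector equal to $\frac12$ on $X$ and $0$ elsewhere lies in $P_E$.

The lines of a matching in $X$ meet $F$ in independent points, so there are at most $\dim F$ of them. Take $w$ to be the incidence vector of $X$. □

To use the lemma against every small ground set, we need a family in which many subspaces $F$ meet the same line in different points. We build one from polynomials, using sets of variables with small intersections in the manner of Nisan and Wigderson [11].

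**Lemma 6.2** *Let $s\ge2$ and $1\le d\le b$. Let $J_1,\dots,J_D$ be $b$-subsets of $\{1,\dots,s\}$, any two of which share at most one element. There is a family of $m$ rational lines, with*

$$s^s\le m\le D\,s^{s+5dD},$$

*for which every ground set with at most $2^{\binom bd-1}$ elements has gap greater than $D/11$.*

**Proof.** Let $H$ be the space of rational polynomials in $u_1,\dots,u_s$ of degree at most $s$ in each variable. Let $H_0$ be the subspace of those of degree at most $s-1$ in each variable. Let $V$ be the dual of $H\oplus H_0^D$, and write the elements of the latter space as $(h,f_1,\dots,f_D)$.

Let $G_j$ be the set of sums of distinct square-free monomials of degree $d$ in the variables indexed by $J_j$. Counting the empty sum, it has $N=2^{\binom bd}$ members. Put $K=s^d+1$ and $\theta_a=K^{2^a}$, and define the grid

$$Z_j=\{z:\ z_a\in\{\theta_a,2\theta_a,\dots,s\theta_a\}\text{ for }a\in J_j,\quad z_a\in\{1,\dots,s\}\text{ for }a\notin J_j\}.$$

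By interpolation, the evaluations at the $s^s$ points of $Z_j$ form a basis of the dual of $H_0$. Each $z\in Z_j$ has two further properties.

**(a)** *The $N$ values $g(z)$, $g\in G_j$, are distinct.* The monomial indexed by $I\subseteq J_j$ has value $cK^{\sum_{a\in I}2^a}$ with $1\le c<K$. The exponents are distinct for distinct $I$, so the expansion of $g(z)$ in base $K$ determines $g$.

**(b)** *For $i\ne j$, there are at most $s^{5d}$ values $g(z)$, $g\in G_i$.* At most one index $a$ lies in $J_i\cap J_j$. So $g(z)=A+Bz_a$, or $g(z)=A$ if there is no such index, where $A$ and $B$ are integers between $0$ and $\binom bd s^d\le s^{2d}$. This leaves at most $(s^{2d}+1)^2\le s^{5d}$ values.

For $g=(g_1,\dots,g_D)\in G_1\times\dots\times G_D$ and $z\in Z_j$, define $v(z,g)$ and $v_j(z)$ in $V$ by

$$v(z,g):(h,f)\mapsto h(z)+\sum_ig_i(z)f_i(z),\qquad v_j(z):(h,f)\mapsto f_j(z).$$

Let $\ell(j,z,g)$ be the line they span, and let $L$ be the set of all these lines. Changing $g_j$ adds a multiple of $v_j(z)$ to $v(z,g)$. So the line depends only on $j$, $z$ and the values $g_i(z)$ with $i\ne j$. By (b), $m\le D\,s^{s+5dD}$.

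Fix $g$, and consider the surjection

$$\pi_g:H\oplus H_0^D\to H,\qquad\pi_g(h,f)=h+\sum_ig_if_i.$$

Let $F_g\subseteq V$ consist of the functionals that factor through $\pi_g$. It has dimension $(s+1)^s$ and contains every $v(z,g)$. The quotient $V/F_g$ is the dual of $\ker\pi_g$, and the map $(h,f)\mapsto f$ identifies this kernel with $H_0^D$. Hence the vectors $v_j(z)$, with $1\le j\le D$ and $z\in Z_j$, form a basis of $V/F_g$.

It follows that the $Ds^s$ lines $\ell(j,z,g)$ are distinct, so $m\ge s^s$. Their images in $V/F_g$ are independent, and each meets $F_g$ in the point $\langle v(z,g)\rangle$.

Now let $|E|\le N/2$ and choose $g$ uniformly at random. Fix $j$, $z$ and the $g_i$ with $i\ne j$. By (a), the point $\langle v(z,g)\rangle$ is uniformly distributed over $N$ distinct points. So $E$ misses it with probability at least $1/2$. For some $g$, therefore, $E$ misses these points on at least $Ds^s/2$ of the lines. By Lemma 6.1 its gap is at least

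$$\frac{Ds^s}{4(s+1)^s}>\frac D{11}.\qquad\Box$$

Two choices of the sets $J_j$ give the lower bounds. Logarithms are natural unless a base is shown.

**Theorem 6.3**

1. *For each $C\ge1$ there are $c>0$ and families of $m$ rational lines, with $m$ arbitrarily large, for which every ground set with at most $\exp((\log m)^C)$ elements has gap at least $c\log m/\log\log m$.*
2. *There is an absolute constant $c>0$ with the following property. For each $\gamma\ge1$ there are families of $m$ rational lines, with $m$ arbitrarily large, for which every ground set of gap at most $\gamma$ has at least $\exp\big(m^{c/(\gamma\log\log m)}\big)$ elements.*

**Proof.** In both parts $s$ is large, so $m\ge s^s$ gives $\log s\le\log\log m$.

For (1), fix an integer $d>2C$ and let $b$ be a large prime. Take $s=D=b^2$, and let the $J_j$ be the graphs of the affine functions on $\mathbb Z/b\mathbb Z$. Then $\log m\le(5d+2)s\log s$. Since $\binom bd$ has order $s^{d/2}$, we have $2^{\binom bd-1}\ge\exp((\log m)^C)$ for large $b$. The gap given by Lemma 6.2 exceeds

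$$\frac s{11}\ge\frac{\log m}{11(5d+2)\log\log m}.$$

For (2), take $D=\lfloor11\gamma\rfloor+1\le12\gamma$. Let $b$ be large and even, let $d=b/2$ and $s=Db$, and take the $J_j$ disjoint. Then $m\le s^{4s}$, so

$$b\ge\frac{\log m}{48\gamma\log\log m}.$$

Since $\binom bd\ge2^{b/2}$, a ground set of gap at most $\gamma$ has more than $2^{2^{b/2}-1}$ elements. For large $b$ this is at least $\exp(2^{b/3})$, so $c=(\log2)/144$ suffices. □

We do not know whether polynomially many points always suffice for a gap that is polylogarithmic in $m$.

## 7 Subspaces of Dimension Three

The linear formulation makes sense for any finite family $\mathcal U$ of subspaces of $V=\mathbb Q^n$:

$$P(\mathcal U)=\Big\{x\in\mathbb R_+^{\mathcal U}:\ \sum_{U\in\mathcal U}x(U)\dim(U\cap F)\le\dim F\text{ for each subspace }F\Big\}.$$

Let $\Lambda_0=\mathcal U$, and let $\Lambda_{t+1}$ consist of the sums and the intersections of arbitrary subfamilies of $\Lambda_t$. The *depth* of $\mathcal U$ is the least $t$, if there is one, for which non-negativity and the constraints of $\Lambda_t$ define $P(\mathcal U)$. Otherwise the depth is infinite.

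By Theorem 4.2, subspaces of dimension at most two have depth at most two. Example 1 shows that depth one is not enough. In dimension three there is no constant bound, because a single constraint can record an entire construction in the projective plane.

Call a sequence $A_1,\dots,A_N$ of subspaces of $\mathbb Q^3$ a *construction* if each $A_i$ is one of the following:

- an *input* $\langle a_i\rangle$ with $a_i\ne0$;
- a sum $A_j+A_k$ with $j<k<i$; or
- an intersection $A_j\cap A_k$ with $j<k<i$.

Let $V=\langle e_0\rangle\oplus W_1\oplus\dots\oplus W_N$, where each $W_i$ is a copy of $\mathbb Q^3$. Regard $A_i$ and $a_i$ as lying in $W_i$. Let $\Delta_{ij}$ be the diagonal of $W_i\oplus W_j$. The family $\mathcal U$ of the construction consists of:

- $\langle e_0\rangle$ and all the $W_i$;
- $\langle e_0+a_i\rangle$ for each input; and
- $\Delta_{ij}$ and $\Delta_{ik}$ for each $A_i$ formed from $A_j$ and $A_k$.

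**Lemma 7.1** *For this family, some $x\ge0$ violates the constraint of*

$$F^*=\langle e_0\rangle\oplus A_1\oplus\dots\oplus A_N$$

*and satisfies the constraint of every other subspace.*

**Proof.** Let $\delta=1/100$. Put $\kappa_i=3$ if $A_i$ is an intersection, and $\kappa_i=1$ otherwise. Give $W_i$ weight $1-\kappa_i\delta^i$. Give weight $2\delta^i$ to $\langle e_0+a_i\rangle$, or to each of $\Delta_{ij}$ and $\Delta_{ik}$, as the case may be. Give $\langle e_0\rangle$ weight $1-\mu$, where $0<\mu<2\delta$ is chosen below. Let $f(F)$ be the slack of the constraint of $F$ at this vector.

First suppose that $F$ is *split*, meaning that $F=F_0\oplus F_1\oplus\dots\oplus F_N$ with $F_0\subseteq\langle e_0\rangle$ and $F_i\subseteq W_i$. Identifying all the $W_i$ with $\mathbb Q^3$, we have

$$f(F)=\mu\dim F_0+\sum_{i=1}^N\delta^ic_i(F).$$

For an input, $c_i(F)=\dim F_i-2$ if $F_0\ne0$ and $a_i\in F_i$, and $c_i(F)=\dim F_i$ otherwise. For the other indices,

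$$c_i(F)=\kappa_i\dim F_i-2\dim(F_i\cap F_j)-2\dim(F_i\cap F_k).$$

Thus $c_i$ is an integer, depends only on $F_0,\dots,F_i$, and satisfies $|c_i|\le9$.

We claim that, given $F_0,\dots,F_{i-1}$, exactly one $F_i$ minimizes $c_i$. For an input it is $A_i$ if $F_0\ne0$, and $0$ if $F_0=0$. For the other indices, write

$$q=\dim F_i,\quad q_j=\dim(F_i\cap F_j),\quad q_k=\dim(F_i\cap F_k),\quad r=\dim(F_i\cap F_j\cap F_k).$$

Then $q_j+q_k\le q+r$. For a sum,

$$c_i\ge-r-q_j-q_k\ge-\dim(F_j\cap F_k)-\dim F_j-\dim F_k,$$

and equality holds throughout exactly when $F_i=F_j+F_k$. For an intersection,

$$c_i\ge q-2r\ge-r\ge-\dim(F_j\cap F_k),$$

and equality holds throughout exactly when $F_i=F_j\cap F_k$. This proves the claim.

Since $18\sum_{i'>i}\delta^{i'}<\delta^i$, the sum $\sum_i\delta^ic_i$ is minimized, for given $F_0$, only by making these choices in order. When $F_0=0$ the minimizer is $F=0$, so $f\ge0$ in this case. When $F_0\ne0$ the minimizer is $F^*$. Denote its value by $-\mu^*$. As $A_1$ is an input, $c_1(F^*)=-1$, and so $0<\mu^*<2\delta$.

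The sum takes finitely many values. We may therefore choose $\mu$ slightly below $\mu^*$ so that $F^*$ is the only split subspace with $f<0$. Moreover, $f(F^*)>-2\delta$.

Now suppose that $F$ is not split. Let $F'$ be the sum of $F\cap\langle e_0\rangle$ and the subspaces $F\cap W_i$, and put $\rho=\dim F-\dim F'\ge1$. The subspaces $\langle e_0\rangle$ and $W_i$ meet $F$ and $F'$ in the same way. The other members $U$ have total weight less than $5\delta$ and satisfy $\dim(U\cap F)\le\dim(U\cap F')+\rho$. Hence

$$f(F)\ge f(F')+\rho(1-5\delta)>1-7\delta>0.\qquad\Box$$

We apply the lemma to repeated squaring by von Staudt's construction, a device familiar from the study of point configurations [8]. To measure the outcome we use the *height* $ht(F)$ of a rational subspace, which is the Euclidean covolume of the lattice $F\cap\mathbb Z^n$ in its span. Heights are at least $1$ and satisfy

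$$ht(F+F')\,ht(F\cap F')\le ht(F)\,ht(F') \tag{7.1}$$

(see [13, Chapter I, Lemma 8A]).

**Theorem 7.2** *For every $s\ge1$ and $n=21s+22$, there is a family of $O(n)$ subspaces of $\mathbb Q^n$, each of dimension at most three, whose depth is at least*

$$\frac{s-1}{\log_2n}-1.$$

**Proof.** Write $Q_\tau=\langle(1,\tau,1)\rangle$. Take as inputs

$$O=\langle(0,0,1)\rangle,\quad X=\langle(1,0,0)\rangle,\quad Y=\langle(0,1,0)\rangle,\quad Q_1,\quad Q_2,$$

and form $O+Q_1$ and $Q_1+Y$. From $Q_\tau$ with $\tau\ge2$, seven further steps produce

$$\begin{aligned}
R&=(Q_\tau+X)\cap(O+Q_1)=\langle(\tau,\tau,1)\rangle,\\
R'&=(R+Y)\cap(O+Q_\tau)=\langle(\tau,\tau^2,1)\rangle,\\
Q_{\tau^2}&=(R'+X)\cap(Q_1+Y).
\end{aligned}$$

Doing this $s$ times gives a construction of length $N=7s+7$ that ends with $Q_\tau$ for $\tau=2^{2^s}$. Its family $\mathcal U$ lies in dimension $3N+1=n$, and every member has height at most $3$.

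Any sum or intersection of subspaces of $\mathbb Q^n$ is the sum or intersection of at most $n$ of them. By (7.1) and induction, every member of $\Lambda_t$ has height at most $3^{n^t}$.

If $\mathcal U$ has depth $t$, then $F^*\in\Lambda_t$ by Lemma 7.1. Hence $A_N=F^*\cap W_N$ belongs to $\Lambda_{t+1}$. Its height is at least $2^{2^s}$, so

$$n^{t+1}\ge\frac{2^s}{\log_23}\ge2^{s-1}.\qquad\Box$$
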